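\documentclass[3p,number,times,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\q}{\boldsymbol{q}}
\newcommand{\omq}{\boldsymbol{Q}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cov}{\mathsf{cov}_A}
\newcommand{\covd}{\mathsf{cov}_A^{\bot}}
\newcommand{\ACz}{\ensuremath{\mathrm{AC}^0}}
\newcommand{\NL}{\ensuremath{\mathrm{NL}}}
\newcommand{\PT}{\ensuremath{\mathrm{P}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\coNP}{\ensuremath{\mathrm{coNP}}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Tetrachotomy of Path Queries with a Covering Axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gerasimova, Kikot, Kurucz, Podolskii and Zakharyaschev classified the data
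complexity of Boolean conjunctive queries that have the shape of a directed
path and are mediated by an ontology saying that a class $A$ is covered by two
disjoint classes $F$ and $T$. Depending on the syntax of the query, answering
it is in \ACz{} or is \NL-, \PT- or \coNP-complete, and in the first three
cases it can be rewritten to first-order logic, linear datalog and datalog,
respectively. We give a short and elementary proof of this theorem in full,
including its version without disjointness for queries in which no variable is
labelled by both $F$ and $T$. The main observation is that a path query is at
least as hard as each of its subpaths. This reduces the lower bounds to five
shapes of queries, for which gadgets made of at most three copies of the query
suffice. The \NL{} upper bound comes from an explicit monadic linear program.
\end{abstract}
\end{frontmatter}

\section{Introduction}

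\subsection{The question}

Two things one wants to know about an ontology-mediated query (OMQ) are how
hard it is to answer, as a function of the data, and whether it can be
rewritten to an ordinary database query. Both are difficult to determine once
the ontology contains a disjunction, even for ontologies as small as
\[
\cov=\{\,A\sqsubseteq F\sqcup T\,\}
\qquad\text{and}\qquad
\covd=\{\,A\sqsubseteq F\sqcup T,\ F\sqcap T\sqsubseteq\bot\,\}.
\]
Let $\q$ be a Boolean conjunctive query (CQ) whose only unary predicates are
$F$ and $T$. Gerasimova et al.~\cite{tetra} call $(\cov,\q)$ a \emph{d-sirup}
and $(\covd,\q)$ a \emph{dd-sirup}. To answer a d-sirup is to decide whether
every way of colouring the $A$-nodes of a given graph by $F$ and $T$ produces a
homomorphic image of $\q$.

The main theorem of~\cite{tetra} settles the case where $\q$ is a directed
path. Suppose no node of $\q$ carries both $F$ and $T$. Then answering either
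OMQ is
\begin{description}
\item[(\ACz)] in \ACz{} if one of the two labels does not occur in $\q$;
\item[(\NL)] \NL-complete if both occur, one of them just once, and $\q$ is
`periodic';
\item[(\PT)] \PT-complete if both occur, one of them just once, and $\q$ is not
`periodic';
\item[(\coNP)] \coNP-complete if each occurs at least twice.
\end{description}
The statement is simple, but its proof is long. To show hardness, one glues
copies of $\q$ together so that each copy acts as a propositional clause. An
image of $\q$ may, however, wander through several copies, and all such
`parasite' images have to be excluded. For \coNP-hardness, this is done
in~\cite{tetra} with three layers of gadgets (cogwheels, bikes and clauses), a
fixpoint argument, and an analysis of fourteen possible locations of the image,
many with subcases. The \NL{} upper bound is obtained there through minimal
datalog expansions, tree automata and linearisation of stratified programs.

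\subsection{Our contribution}

We give a much shorter proof of the same theorem (Theorem~\ref{t:tetra} below).
It rests on three points.
\begin{itemize}
\item[--] \emph{Hardness passes from a subpath to the whole path}
(Lemma~\ref{l:sub}). We may therefore cut $\q$ down to one of five shapes
(Lemma~\ref{l:shapes}). The gain is that we can now glue copies at their end
nodes, where a walk has few ways to continue.

\item[--] \emph{Truth-values need not be stored in the data.} For
\coNP-hardness, we let every clause select one literal and forbid the selection
of two complementary literals. A clause takes two copies of $\q$, and a
prohibition takes one. In the colourings we have to inspect, each copy in a
clause differs from $\q$ in exactly one node, which makes parasites easy to
exclude.

\item[--] \emph{Periodicity is a Horn implication.} This gives a monadic linear
datalog rewriting with four rules (Theorem~\ref{t:lin}), with no need for
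automata.
\end{itemize}
We use no result of~\cite{tetra}. The only facts taken from the literature are
the textbook ones listed at the end of Section~\ref{s:prelim}.

\paragraph{Structure of the article}
Section~\ref{s:prelim} fixes the terminology. Section~\ref{s:init} contains the
easy upper bounds and the subpath lemma, and Section~\ref{s:lin} the linear
rewriting. In Section~\ref{s:tetra}, we state the tetrachotomy and prove \NL-
and \PT-hardness. Section~\ref{s:conp} deals with \coNP-hardness.

\subsection{Related work}

Intractability of answering queries in the presence of a case distinction goes
back to Schaerf~\cite{schaerf}. The classification of d-sirups began
in~\cite{dl17,kesw17} with sufficient conditions for membership and hardness,
was completed for path-shaped dd-sirups in~\cite{tetra}, and was continued for
ditrees in~\cite{pods21}. We know of no proof of the tetrachotomy other than
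that of its authors. General results on classifying OMQs are available through
constraint satisfaction~\cite{bclw} and, for $\mathcal{EL}$, through branching
of tree-shaped data~\cite{ls17}; we need neither.

Several of our ingredients have earlier sources. Gluing copies of $\q$ at
$A$-nodes, and the use of reachability and monotone circuits as source
problems, follow~\cite{tetra}. So does the device of choosing between two
$F$-nodes in order to avoid a coincidence of distances, which we need in one
place. The rewritings in Theorems~\ref{t:fo} and~\ref{t:datalog} are those
of~\cite{tetra}; for the second, see also~\cite{kng}. The closest precedent for
Lemma~\ref{l:sub} is the leaf-removal reduction of Bergold, Hochst\"attler and
Steiner~\cite[Proposition~3]{bhs}, who attach a gadget to every vertex of the
input in order to study colourings without monochromatic induced oriented
trees. The scheme of selections and conflicts is that of Karp's reduction from
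satisfiability to clique~\cite{karp}.

\section{Preliminaries}\label{s:prelim}

An \emph{ABox} $\A$ is a finite digraph whose edges are labelled by binary
predicates and whose nodes may carry any of the labels $A$, $F$, $T$. We call
$F$ and $T$ \emph{colours}. A node with both colours is a \emph{twin}, and a
graph without twins is \emph{twinless}. An $A$-node with no colour is
\emph{undecided}. A \emph{colouring} of $\A$ is the result of giving one colour
to every undecided node.

A \emph{path CQ} $\q$ has nodes $0,\dots,n$, some of which are coloured, and
one edge from $i-1$ to $i$, labelled by a binary predicate $R_i$, for
$1\le i\le n$. A \emph{match} of $\q$ is a walk $h(0),\dots,h(n)$ that reads
the word $R_1\cdots R_n$ and in which each $h(i)$ has the colours of $i$. A
colouring is \emph{safe} if it contains no match. Every colouring is a model of
$\cov$ and $\A$, and every model contains a homomorphic image of a colouring.
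Hence
\[
\cov,\A\models\q \quad\text{iff}\quad \A\text{ has no safe colouring.}
\]
With $\q$ fixed, this condition is in \coNP.

An \emph{FO-rewriting} or \emph{datalog rewriting} of an OMQ is a first-order
sentence, or a datalog program with goal $\G$, that holds in exactly those
ABoxes over which the OMQ has answer `yes'. A program is \emph{linear} if each
rule body has at most one atom with a derived predicate, and \emph{monadic} if
all derived predicates are at most unary.

If $\A$ has a twin, it is inconsistent with $\covd$, and so the answer to
$(\covd,\q)$ is `yes'. Otherwise $(\covd,\q)$ and $(\cov,\q)$ have the same
answer. Thus, a rewriting of $(\cov,\q)$ becomes one of $(\covd,\q)$ if we add
the disjunct $\exists x\,(F(x)\land T(x))$ or the rule
$\G\leftarrow F(x),T(x)$, and a lower bound shown with twinless ABoxes holds
for both OMQs. Our proofs therefore deal with $\cov$ only.

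There are two \emph{symmetries}, which affect neither complexity nor
rewritability: exchanging $F$ and $T$, and reversing all edges, in both cases
simultaneously in $\q$ and $\A$.

A twinless path CQ is a \emph{$0$-CQ} if one of the colours does not occur in
it, a \emph{$2$-CQ} if both occur at least twice, and a \emph{$1$-CQ}
otherwise. Suppose the coloured nodes of $\q$ are an $F$-node $t_0$ followed by
$T$-nodes $t_1<\dots<t_r$, where $r\ge1$. Let the \emph{block} $v_i$ be the
word read from $t_{i-1}$ to $t_i$, and let $w$ be the possibly empty word read
from $t_r$ to $n$. Then $\q$ is \emph{right-periodic} if either $r=1$, or
\[
v_1=\dots=v_r=v \quad\text{and}\quad w\text{ is a prefix of }vvv\cdots
\]
for some word $v$. A $1$-CQ is \emph{periodic} if the symmetries can turn it
into a right-periodic one, and \emph{aperiodic} otherwise. These are the
classes defined in~\cite{tetra}.

We use the following standard facts. The data complexity of first-order, linear
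datalog and datalog queries is in \ACz, \NL{} and \PT,
respectively~\cite{immerman,degv}. Reachability in digraphs is
\NL-complete~\cite{immerman} and is not in \ACz~\cite{fss}. Evaluation of
monotone Boolean circuits is \PT-complete~\cite{gold}, and satisfiability of
CNFs with at most three literals per clause is \NP-complete~\cite{karp}. All of
our reductions are local replacements computable in uniform \ACz.

\section{Initial observations}\label{s:init}

\subsection{FO- and datalog rewritability}

\begin{theorem}\label{t:fo}
If $\q$ is a $0$-CQ, then $(\cov,\q)$ and $(\covd,\q)$ are FO-rewritable. If
$\q$ has a twin, then $(\covd,\q)$ is FO-rewritable.
\end{theorem}
\begin{proof}
If $\q$ has no $F$-node, say, then colouring all undecided nodes by $F$ creates
no new match, so $\q$ is a rewriting of $(\cov,\q)$. If $\q$ has a twin, it has
no match in any colouring of a twinless ABox, so
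$\exists x\,(F(x)\land T(x))$ is a rewriting of $(\covd,\q)$.
\end{proof}

\begin{theorem}\label{t:datalog}
If $\q$ is a $1$-CQ, then $(\cov,\q)$ and $(\covd,\q)$ are datalog-rewritable.
\end{theorem}
\begin{proof}
By symmetry, let $f$ be the only $F$-node of $\q$. Let $B$ consist of the atoms
$R_i(x_{i-1},x_i)$, for $1\le i\le n$, and $P(x_t)$, for all $T$-nodes $t$. Take
the program
\begin{equation}\label{e:prog}
P(x)\leftarrow T(x),\qquad P(x_f)\leftarrow A(x_f),B,\qquad
\G\leftarrow F(x_f),B .
\end{equation}
Suppose $\A$ has a safe colouring. By induction on derivations, every node for
which $P$ is derived has colour $T$ in it: in the second rule, colour $F$ at
$x_f$ would complete a match. For the same reason, $\G$ is not derived.

Suppose $\G$ is not derived. Colour an undecided node $T$ if $P$ is derived for
it, and $F$ otherwise. Any match $h$ satisfies $B$. By the third rule, $h(f)$
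is not an $F$-node of $\A$, so it is undecided. By the second rule, it has been
coloured $T$, a contradiction. So this colouring is safe.
\end{proof}

\subsection{Subpaths}

A \emph{subpath} of $\q$ is an interval of its nodes, together with their
colours and the edges between them.

\begin{lemma}\label{l:sub}
Let $\q'$ be a subpath of a path CQ $\q$. Every ABox $\A$ can be transformed in
\ACz{} into an ABox $\A^*$ such that $\cov,\A\models\q'$ iff
$\cov,\A^*\models\q$. If $\q$ and $\A$ are twinless, then so is $\A^*$.
\end{lemma}
\begin{proof}
By induction and symmetry, we may assume that $\q'$ has the nodes $1,\dots,n$.
For every node $a$ of $\A$, add a new node $a^*$ with the colours of node $0$,
and the edge $R_1(a^*,a)$. No new node is undecided, so the colourings of $\A$
and $\A^*$ correspond to each other. A match of $\q'$ that starts at $a$
extends by $a^*$ to a match of $\q$. Conversely, if $h$ is a match of $\q$,
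then $h(1),\dots,h(n)$ have incoming edges. They are therefore nodes of $\A$
and form a match of $\q'$.
\end{proof}

\section{Linear-datalog-rewritability of periodic $1$-CQs}\label{s:lin}

\begin{theorem}\label{t:lin}
If $\q$ is a periodic $1$-CQ, then $(\cov,\q)$ and $(\covd,\q)$ have monadic
linear datalog rewritings.
\end{theorem}
\begin{proof}
By symmetry, let $\q$ be right-periodic. If $r=1$, then
program~\eqref{e:prog} is linear, so assume $r\ge2$. We use three conjunctive
formulas:
\begin{itemize}
\item[--] $v(x,y)$ says that some walk from $x$ to $y$ reads $v$;
\item[--] $\varphi(x,y)$ says that $v(x,y)$ holds and some walk ending at $x$
reads $R_1\cdots R_{t_0}$;
\item[--] $\chi(y)$ says that the subpath of $\q$ from $t_1$ to $n$ has a match
starting at $y$.
\end{itemize}
Thus, $\q$ is equivalent to
$\exists x,y\,(F(x)\land\varphi(x,y)\land\chi(y))$. The formula $\chi(y)$ asks
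for a walk from $y$ that reads $v^{r-1}w$ and is at a $T$-node after
$0,|v|,\dots,(r-1)|v|$ steps. Since $v^{r-1}w$ is a prefix of $v^rw$, we have
\begin{equation}\label{e:per}
T(x)\land v(x,y)\land\chi(y)\ \to\ \chi(x).
\end{equation}
Take the program
\begin{align*}
P(y)&\leftarrow\chi(y), & P(x)&\leftarrow T(x),v(x,y),P(y),\\
P(x)&\leftarrow A(x),\varphi(x,y),P(y), & \G&\leftarrow F(x),\varphi(x,y),P(y).
\end{align*}

Suppose $\A$ has a safe colouring. By induction and~\eqref{e:per}, every node
for which $P$ is derived satisfies $\chi$ in this colouring; in the rule with
$A(x)$, the node $x$ has colour $T$ because $F$ would complete a match. Hence
$\G$ is not derived.

Suppose $\G$ is not derived. Colour an undecided node $T$ if $P$ is derived for
it, and $F$ otherwise, and assume that $h$ is a match. Then $P(h(t_1))$ is
derived. Indeed, if all of $h(t_1),\dots,h(t_r)$ are $T$-nodes of $\A$, the
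rule with $\chi$ applies. If not, take the least $i\ge 1$ such that $h(t_i)$ is
undecided. Then $P(h(t_i))$ is derived, and we apply the rule with $T(x)$ a
further $i-1$ times. Now the rule for $\G$ shows that $h(t_0)$ is undecided,
and the rule with $A(x)$ shows that it has been coloured $T$, a contradiction.
\end{proof}

\section{The $\ACz/\NL/\PT/\coNP$-tetrachotomy}\label{s:tetra}

\begin{theorem}[tetrachotomy, Gerasimova et al.~\cite{tetra}]\label{t:tetra}
Let $\omq$ be a dd-sirup with a path CQ $\q$, or a d-sirup with a twinless path
CQ $\q$.
\begin{description}
\item[(\ACz)] $\omq$ is FO-rewritable, and answering it is in \ACz, iff $\q$ is
a $0$-CQ or has a twin.
\item[(\NL)] If $\q$ is a periodic $1$-CQ, then $\omq$ is
linear-datalog-rewritable and answering it is \NL-complete.
\item[(\PT)] If $\q$ is an aperiodic $1$-CQ, then $\omq$ is datalog-rewritable
and answering it is \PT-complete.
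\item[(\coNP)] If $\q$ is a $2$-CQ, then answering $\omq$ is \coNP-complete.
\end{description}
If $\NL\ne\PT\ne\coNP$, the converses of the last three implications hold as
well.
\end{theorem}

The upper bounds have been proved above, and the lower bounds are
Theorems~\ref{t:nl}, \ref{t:p} and~\ref{t:conp}. The `only if' in the first
item follows from Theorem~\ref{t:nl}, since reachability is not in \ACz. The
last claim holds because the four syntactic cases are exhaustive and mutually
exclusive.

We first list the subpaths to which Lemma~\ref{l:sub} will be applied. A
twinless path CQ has \emph{shape} $\sigma\in\{F,T\}^*$ if both of its ends are
coloured and its colours, from left to right, spell $\sigma$. Any number of
uncoloured nodes may lie between the coloured ones. A \emph{change} is a pair
of nodes of different colours with no coloured node between them.

\begin{lemma}\label{l:shapes}
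Up to the symmetries, the following hold.
\begin{itemize}
\item[$(i)$] Every $1$-CQ or $2$-CQ has a subpath of shape $TF$.
\item[$(ii)$] Every aperiodic $1$-CQ has a subpath that $(a)$ has shape $TFT$,
or $(b)$ begins with its only $F$-node, has at least two $T$-nodes and is not
right-periodic.
\item[$(iii)$] Every $2$-CQ has a subpath that $(a)$ begins with a change and
ends with another change, disjoint from the first, or $(b)$ has shape $TTFF$.
\end{itemize}
\end{lemma}
\begin{proof}
For $(i)$, take any change. For $(ii)$, assume that there is a single $F$-node.
If there are $T$-nodes on both sides of it, we obtain $(a)$. Otherwise, we may
assume that they all follow it, and we obtain $(b)$ by deleting the nodes that
precede it. For $(iii)$, two disjoint changes give $(a)$. If there are no such
changes, then up to symmetry the colours spell $T^kF^l$ or $T^kFT^l$. In a
$2$-CQ, they must spell $T^kF^l$ with $k,l\ge2$, which gives $(b)$.
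\end{proof}

All of our ABoxes are twinless unions of copies of $\q$. For coloured nodes
$i,j,\dots$ of $\q$, we write
\[
\q[i:x,\ j:y,\ \dots]
\]
for a copy of $\q$ in which $i,j,\dots$ are replaced, colours included, by
nodes $x,y,\dots$, and all other nodes are fresh. As in~\cite{tetra}, the nodes
$x,y,\dots$ are called \emph{contacts}. A contact is labelled by $A$ alone
unless we assign it a colour, so it has exactly one colour in any colouring. It
is \emph{right} in a copy if this is the colour of the node it replaces there,
and \emph{wrong} otherwise. A copy with no wrong contact is a match. Hence
\begin{equation}\label{e:wrong}
\text{in a safe colouring, every copy has a wrong contact.}
\end{equation}

\begin{theorem}\label{t:nl}
If $\q$ is a $1$-CQ or a $2$-CQ, then answering $(\cov,\q)$ and $(\covd,\q)$ is
\NL-hard.
\end{theorem}
\begin{proof}
By Lemmas~\ref{l:sub} and~\ref{l:shapes}, we may assume that $\q$ has shape
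$TF$. Given a digraph with vertices $s\ne t$, make its vertices contacts, colour
$s$ by $T$ and $t$ by $F$, and replace every edge $(x,y)$ by $\q[0:x,\ n:y]$.
The matches are exactly the edges from a $T$-vertex to an $F$-vertex. So there
is no safe colouring iff $t$ is reachable from $s$.
\end{proof}

\begin{theorem}\label{t:p}
If $\q$ is an aperiodic $1$-CQ, then answering $(\cov,\q)$ and $(\covd,\q)$ is
\PT-hard.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:sub}, we may assume that $\q$ is as in
Lemma~\ref{l:shapes}~$(ii)$. Take a monotone circuit with binary AND- and
OR-gates and with values $T$ (true) or $F$ (false) at its input gates. We
assume that it has a true input gate $\mathbf 1$ and that its output is not an
input gate. With an AND-gate $g$ of $p$ and $p'$ we associate the triple
$(p,p',g)$, and with an OR-gate $g$ of $p$ and $p'$ the triples
$(p,\mathbf 1,g)$ and $(p',\mathbf 1,g)$. For every triple $(p,p',g)$,
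\begin{equation}\label{e:triple}
\text{if $p$ is true, then $p'$ and $g$ have the same value.}
\end{equation}
The ABox has a contact for each gate. The input gates are coloured by their
values, and the output gate by $F$. For each triple $(p,p',g)$, we add the
following copies, with fresh contacts $x$ and $z$:
\begin{align*}
&\text{in case $(a)$, where $f$ is the $F$-node:} &&
\q[f:x,\ n:p],\quad \q[0:x,\ f:z,\ n:p'],\quad \q[0:z,\ f:g];\\
&\text{in case $(b)$:} &&
M=\q[0:g,\ t_1:z,\ t_r:p],\quad N=\q[0:z,\ t_r:p'].
\end{align*}
By~\eqref{e:wrong}, in either case a safe colouring that gives $T$ to $p$ and
$p'$ also gives $T$ to $z$ and $g$. It therefore gives $T$ to all true gates.
So, if the output is true, there is no safe colouring.

Suppose the output is false, and colour every gate by its value. We extend this
to a safe colouring.

\smallskip
\emph{Case $(a)$.} Put $\alpha=f$ and $\beta=n-f$; by symmetry, we may assume
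$\alpha\ge\beta$. Colour $x$ by the value of $p$, and $z$ by that of
$p\land p'$. Call a path between consecutive coloured nodes an \emph{arc}. The
arcs added for a triple, with their lengths, are
\[
T\xrightarrow{\ \alpha\ }x\xrightarrow{\ \beta\ }p,\qquad
x\xrightarrow{\ \alpha\ }z\xrightarrow{\ \beta\ }p',\qquad
z\xrightarrow{\ \alpha\ }g\xrightarrow{\ \beta\ }T .
\]
Let $h$ be a match. Then $h(f)$ is a contact of colour $F$. As no arc is
shorter than $\beta$, the $T$-node $h(n)$ is the end of an arc leaving $h(f)$.
\begin{itemize}
\item[--] If $h(f)=x$, then both $p$ and $z$ have colour $F$, so there is no
such arc.
\item[--] If $h(f)=z$, then $h(0)=x$, so $p$ is true and $p'$ is false.
By~\eqref{e:triple}, $g$ is false too, and again there is no such arc.
\item[--] Let $h(f)$ be a gate. Each $x$ has the colour of its $p$, and each $z$
has colour $T$ only if its $p'$ and $g$ do. So every arc entering $h(f)$ starts
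at an $x$ or $z$ of colour $F$. The arcs entering those nodes have length
$\alpha$. Hence no $T$-node lies exactly $\alpha$ steps before $h(f)$.
\end{itemize}

\emph{Case $(b)$.} Colour $z$ by the value of $p'$. Then each copy has a wrong
contact. Call the part of a copy after $t_r$ its \emph{tail}; it reads $w$,
meets no further coloured node and is a dead end. From a gate, a walk can enter
only a tail or the beginning of a copy $M$. From $z$, it can continue along $M$
or enter $N$.

Let $h$ be a match. Then $h(0)$ is a gate or some $z$, and $h$ enters no tail
in its first $t_r$ steps. These steps cannot follow a single copy from its
beginning, as that copy has a wrong contact. Two routes remain:
\begin{itemize}
\item[--] from $g$ along $M$ to $z$ and then along $N$, through the blocks
$v_1,v_1,v_2,\dots,v_r$;
\item[--] from $z$ along $M$ to $p$ and then into another $M$, through the
blocks $v_2,\dots,v_r,v_1$.
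\end{itemize}
On the first route, the $r+1$ blocks have total length greater than $t_r$; on
the second, the $r$ blocks have total length $t_r$. So at most $r$ of
$h(1),\dots,h(t_r)$ are coloured, and these must be $h(t_1),\dots,h(t_r)$. It
follows that $(v_1,\dots,v_r)$ equals $(v_1,v_1,\dots,v_{r-1})$ or
$(v_2,\dots,v_r,v_1)$. Either way, all blocks are the same word $v$.

Moreover, $h(t_r)$ is node $t_{r-1}$ of an $N$ or node $t_1$ of an $M$, and so
is not a gate. The rest of $h$, which reads $w$, therefore cannot enter a tail
without first passing through a block. Hence $w$ is a prefix of $v^kw$ for some
$k\ge1$. By iteration, $w$ is a prefix of $vvv\cdots$. Thus $\q$ is
right-periodic, a contradiction.
\end{proof}

\section{Proving \coNP-hardness: selections and conflicts}\label{s:conp}

\begin{theorem}\label{t:conp}
If $\q$ is a $2$-CQ, then answering $(\cov,\q)$ and $(\covd,\q)$ is \coNP-hard.
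\end{theorem}

By Lemma~\ref{l:sub}, we may assume that $\q$ is as in case $(a)$ or $(b)$ of
Lemma~\ref{l:shapes}~$(iii)$. Let $b$ be its second coloured node and $c$ its
last but one, so that $0<b<c<n$. In case $(a)$, the pairs $\{0,b\}$ and
$\{c,n\}$ are changes. In case $(b)$, the $T$-nodes are $0$ and $b$, and the
$F$-nodes are $c$ and $n$.

Let $\psi$ be a CNF with at most three literals per clause. We may assume that
no clause $\ell_1\lor\ell_2\lor\ell_3$ has three literals of the same sign:
replace such a clause by
$(\ell_1\lor\ell_2\lor\ell)\land(\bar\ell\lor\ell_3)$, where $\ell$ is a literal
of the opposite sign on a fresh variable. Each clause then fits into three
\emph{slots} of signs $(-,-,+)$ or $(-,+,+)$, some of which may stay empty. We
construct a twinless ABox $\A_\psi$ that has a safe colouring iff $\psi$ is
satisfiable.

\subsection{Representing clauses and conflicts}

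Each clause gets a \emph{gadget} of two copies with fresh contacts:
\begin{align*}
(-,-,+):&\qquad M=\q[0:x,\ s:z,\ n:y], && N=\q[0:x',\ e:z];\\
(-,+,+):&\qquad M=\q[0:x,\ s':z,\ n:y], && N=\q[e':z,\ n:y'].
\end{align*}
The contacts $x,x'$ are the \emph{negative ports} and $y,y'$ the \emph{positive
ports}; they stand for the slots of the respective sign. The port of an empty
slot is assigned the colour of the node it replaces. Whenever a negative port
$x$ stands for $\neg p$ and a positive port $y$ stands for $p$, with the same
variable $p$, we add the \emph{conflict copy}
\[
K=\q[d:x,\ d':y].
\]
This completes $\A_\psi$, with the parameters chosen as follows:
\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & $s$ & $e$ & $s'$ & $e'$ & $d$ & $d'$\\
\midrule
case $(a)$ & $c$ & $n$ & $b$ & $0$ & $b$ & $c$\\
case $(b)$ & $b$ & $c$ or $n$, with $e\ne 2b$ & $c$ &
 $0$ or $b$, with $n-e'\ne 2(n-c)$ & $n$ & $0$\\
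\bottomrule
\end{tabular}
\end{center}

Call a port \emph{selected} by a colouring if it is wrong in its gadget. In
both cases, each of the pairs $\{s,e\}$, $\{s',e'\}$, $\{0,d\}$ and $\{n,d'\}$
consists of nodes of different colours. So $z$ is wrong in exactly one of $M$
and $N$, and a port is wrong in a conflict copy iff it is not selected.

\begin{lemma}\label{l:sound}
If $\A_\psi$ has a safe colouring, then $\psi$ is satisfiable.
\end{lemma}
\begin{proof}
By~\eqref{e:wrong}, each gadget has a selected port, in the copy where $z$ is
right. This port stands for a literal of the clause. By~\eqref{e:wrong} for the
conflict copies, no two selected ports stand for complementary literals. So all
selected literals can be made true together.
\end{proof}

Now suppose that an assignment satisfies $\psi$, and pick one true literal in
each clause. Colour the ports so that exactly those of the picked literals are
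selected. Colour each $z$ so that it is right in the copy containing the
selected port of its gadget. In this colouring $\mathcal I$,
\begin{equation}\label{e:one}
\text{every $M$ and $N$ has exactly one wrong contact, and every $K$ has at
least one.}
\end{equation}
It remains to show that $\mathcal I$ is safe. Reversing all edges, and in case
$(b)$ also exchanging the colours, gives the same construction for the
transformed query, with the signs of the ports exchanged. It
preserves~\eqref{e:one} and exchanges the two kinds of gadgets. So we only ever
need to examine one kind.

\subsection{Queries with two disjoint changes}

\begin{lemma}\label{l:a}
In case $(a)$, the colouring $\mathcal I$ is safe.
\end{lemma}
\begin{proof}
Name the colours so that $0$ is a $T$-node and $b$ an $F$-node. Split each
conflict copy at $b$ and $c$ into a \emph{head}, a \emph{body} and a
\emph{tail}. Only heads enter negative ports, and nothing enters the first node
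of a head. Only tails leave positive ports, and they are dead ends. So any
match $h$ lies on a path that consists of at most one head, a route from a
negative port to a positive one, and at most one tail. The route is either a
body or lies in a single gadget.

If it is the body of $K$, the whole path has at most $n$ edges. Then $h(b)$ and
$h(c)$ are the two contacts of $K$, and both are right in $K$, contrary
to~\eqref{e:one}.

So let the route lie in a gadget, by symmetry of kind $(-,+,+)$. Either it is
$M$, in which case we put $C=M$, or it follows $M$ from $x$ to $z$ and then runs
through $N$, in which case we put $C=N$. Number the nodes of the path by
consecutive integers so that those of $C$ get $0,\dots,n$. Outside $C$, the path
can have coloured nodes only at $-b$, at $n+(n-c)$ and, if $C=N$, at $-2b$.
There is a $k$ with $h(i)=i+k$ for all $i$, and $k\ne0$ by~\eqref{e:one}.

Suppose $k<0$, so that $k=-b$ or $k=-2b$. If $k=-b$, then node $0$ of $C$ is
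$h(b)$ and has colour $F$. If $k=-2b$, then $x=h(b)$ has colour $F$ and is
wrong in $M$. So $z$ is right in $M$; that is, $z$, which is node $0$ of $C$,
has colour $F$ as well. In either case, there is no $T$-node in the interval
$(k,0]$, and $0$ is the wrong contact of $C$. By~\eqref{e:one}, the nodes
$1,\dots,n$ of $C$ are coloured as in $\q$. Let $t$ be the least $T$-node of
$\q$ after $0$; it exists because $c$ or $n$ is a $T$-node. Then the path has no
$T$-node strictly between $k$ and $t$. But $h(t)=t+k$ is one.

Suppose $k>0$, so that $k=n-c$. Then node $n$ of $C$ is $h(c)$, and so is the
wrong contact of $C$. By~\eqref{e:one}, the nodes $0,\dots,n-1$ of $C$ are
coloured as in $\q$. Let $t$ be the greatest node of $\q$ before $n$ with the
same colour as $n$; it exists because $0$ or $b$ has that colour. Then the path
has no node of that colour strictly between $t$ and $n+k$. But $h(t)=t+k$ is
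one.
\end{proof}

\subsection{Queries of shape $TTFF$}

The next example explains the restriction on $e$ in the table.

\begin{example}
Let $\q$ be $T\to T\to F\to F$ with a single binary predicate, so that $b=1$,
$c=2$ and $n=3$. If we chose $e=2=2b$, the gadget of kind $(-,-,+)$ would
contain the walk $T\to z\to F\to y$, which starts in $N$ and ends in $M$. It is
a match whenever $x$ is the only selected port. The choice $e=3$ removes it.
\end{example}

\begin{lemma}\label{l:b}
In case $(b)$, the colouring $\mathcal I$ is safe.
\end{lemma}
\begin{proof}
Let $h$ be a match. Suppose first that $h$ visits none of the contacts $z$. Then
it can pass from one copy to another only at a port, from node $n$ of the
former to node $0$ of the latter. By~\eqref{e:one}, $h$ is not a whole copy. So
$h(0)$ and $h(n)$ are node $i$ of two copies, for the same $i$ with $0<i<n$.
Neither is a contact, so they have the same colour, which is impossible.

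So $z=h(m)$ for some $m$ and some gadget, by symmetry of kind $(-,-,+)$. The
coloured nodes that a walk can meet within $n$ steps of $z$ are, in order, as
follows, where $T$ and $F$ denote nodes that are not contacts:
\begin{center}
\begin{tabular}{lll}
\toprule
 & arriving at $z$ & leaving $z$\\
\midrule
along $M$ & $T,\ F,\ x,\ z$ & $z,\ F,\ y,\ T$\\
along $N$, if $e=c$ & $F,\ x',\ T,\ z$ & $z,\ F$, dead end\\
along $N$, if $e=n$ & $x',\ T,\ F,\ z$ & ---\\
\bottomrule
\end{tabular}
\end{center}
The nodes before $x$ and $x'$ and after $y$ belong to conflict copies, if there
are any. The first $T$ in the top row lies exactly $n$ steps before $z$.
\begin{itemize}
\item[--] Let $m<b$. Then the $T$-node $h(b)$ is followed by the $F$-node $h(n)$,
and both come after $z$. The last column has no such pair.

\item[--] Let $m=b$. The rest of $N$ is too short to contain the rest of $h$,
so $h(n)=y$. Both $z$ and $y$ are right in $M$, so $x$ has colour $F$
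by~\eqref{e:one}, and $h(0)\ne x$. Therefore $h$ arrives along $N$, and $h(0)$
is node $e-b$ of $N$. But $e-b$ is none of $0$, $b$ and $e$, so this is not a
$T$-node.

\item[--] Let $m>b$, so that the $T$-nodes $h(0)$ and $h(b)$ both precede $z$.
If $h$ arrives along $M$, they are the first $T$ and $x$. Then $h(n)=z$, and
$h(c)$ lies strictly between $x$ and $z$, where no node is coloured. If $h$
arrives along $N$, then $h(0)=x'$ and so $h(e)=z$. Both contacts of $N$ are then
right, contrary to~\eqref{e:one}.\qedhere
\end{itemize}
\end{proof}

By Lemmas~\ref{l:sound}, \ref{l:a} and~\ref{l:b}, we have
$\cov,\A_\psi\models\q$ iff $\psi$ is unsatisfiable. This proves
Theorem~\ref{t:conp} and completes the proof of Theorem~\ref{t:tetra}.

\section{Conclusion}

Most of the difficulty in the tetrachotomy comes from the parts of a query that
lie outside a short hard subpath, and Lemma~\ref{l:sub} removes them. Once they
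are gone, the \coNP-hardness construction depends on the distances between
coloured nodes only through the choice of $e$ and $e'$ for the shape $TTFF$.

\subsection{Next steps}

Two extensions proposed in~\cite{tetra} are not settled by our argument.
\begin{enumerate}
\item \emph{Path-shaped d-sirups with twins.} Lemma~\ref{l:sub} allows twins in
$\q$, so such a d-sirup is \PT-hard if $\q$ has a twinless aperiodic $1$-CQ as a
subpath, and \coNP-complete if it has a twinless $2$-CQ as a subpath. A full
classification would need the minimal hard subpaths that contain twins.

\item \emph{Tree-shaped queries.} Lemma~\ref{l:sub} relies on the fact that a
node without incoming edges can be the image of node $0$ only. It would be
useful to know which leaves of a tree-shaped query can be removed in the same
way.
\end{enumerate}

\end{document}
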